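# Which Elliptic Operators Are Limits of Sheaf Laplacians? From Sums of Squares to Cellular Sheaves and Back

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangent bundle neural networks arise as limits of sheaf neural networks with orthogonal restriction maps. We determine which elliptic operators can be reached when the restriction maps are arbitrary linear maps. Let $L$ be a nonnegative self-adjoint elliptic operator on the vector fields of a closed connected manifold of dimension at least two. We place its tangent spaces at the nodes of sufficiently dense geometric graphs of radius $\varepsilon\to0$. With no further constraint, every such $L$ is a norm resolvent limit of sheaf Laplacians. The Laplacians can be taken of size $O(\varepsilon^{-2})$ if and only if the energy of $L$ is a sum of squares of first-order expressions, with sums understood as integrals. They can be taken consistent, meaning that the energies of sampled smooth fields converge, if and only if each square can be chosen to differentiate in a single direction. The three classes are distinct. The Hodge Laplacian always belongs to the second. On a surface of curvature $K$, it belongs to the third exactly when $-\Delta+K\ge0$ on functions. Our constructions use the true geometry, and we give no convergence rates.

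## 1. Introduction

Convolutional architectures on irregular domains are built from a shift operator, and the shift determines what their filters can express. For vector data on graphs, Sheaf Neural Networks obtain it from the Laplacian of a cellular sheaf [3, 4, 5]. Battiloro, Wang, Riess, Di Lorenzo and Ribeiro [1, 2] gave these networks a continuous counterpart. They showed that networks on a suitable orthogonal sheaf converge to Tangent Bundle Neural Networks (TNNs), whose filters are functions of the Connection Laplacian.

A main attraction of sheaves, however, is that their restriction maps can be learned and need not be orthogonal [5]. Many tasks on vector fields also call for other operators. The Hodge Laplacian detects topology, and the Lamé operator treats compression and rotation differently. In this work we determine which elliptic operators can serve as continuous counterparts of sheaf Laplacians.

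**Related Works.** Singer and Wu [6, 7] proved pointwise and spectral convergence of orthogonal sheaf Laplacians to the Connection Laplacian. Tandon et al. [8] recently extended the framework of [1] to Hilbert bundles. These works start from a connection and use isometric transports. We are not aware of a characterization for general restriction maps.

Several related ideas come from other areas. For scalar signals and positive weights, the admissible operators are described by Motzkin and Wasow [10] and by Courrège [11]. Sheaf Laplacians are a block version of the matrices of factor width two [12]. In mechanics, central pair forces on a simple lattice obey the Cauchy relations, which internal relaxation in a lattice with several sublattices can violate [13]. Milton and Cherkaev [14] and Camar-Eddine and Seppecher [15] showed that composites of unbounded contrast realize very general elastic energies. Alicandro and Cicalese [16] proved integral representations for limits of lattice pair energies. Kyng and Zhang [17] encoded general linear systems in structured ones using auxiliary variables. Our hidden-node constructions follow the ideas of [13, 15, 17].

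**Contributions.** We work with nonnegative self-adjoint elliptic operators on a closed manifold, and with sheaves whose node stalks are the fibers on which the operator acts. Theorem 1 gives necessary and sufficient conditions for a sheaf discretization in three regimes: consistent, normalized and unconstrained. In each regime the associated networks converge, for Lipschitz radial non-linearities. The obstruction to consistency holds for every choice of nodes, edges, edge stalks and restriction maps.

Theorem 2 makes the consistency criterion explicit for operators $-\Delta+V$. Such an operator qualifies exactly when it stays nonnegative after coupling to every auxiliary connection. As a consequence, the Hodge Laplacian of a surface of genus at least two has no consistent sheaf discretization, although it has a normalized one with the correct limiting spectrum. We also find the exact range of consistent Lamé-type operators on manifolds of nonnegative Ricci curvature.

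**Paper Outline.** Section 2 fixes the setting. Section 3 defines filters, networks and the three regimes. Section 4 states the characterization, and Section 5 applies it. Section 6 concludes. All proofs are in the Appendix.

## 2. Preliminary Definitions

**Manifolds and Signals.** Let $\mathcal M$ be a smooth, closed, connected Riemannian manifold of dimension $d\ge2$, with normalized volume $\mu$. Let $E$ be a Euclidean vector bundle of rank $k\ge2$ with a metric connection $\nabla$. The main case is $E=\mathcal{TM}$ with the Levi-Civita connection. A signal is a section $F\in L^2(E)$. We write $\Delta=-\nabla^*\nabla$ and $\|F\|_{H^1}^2=\|F\|^2+\|\nabla F\|^2$. For nearby points, $P_{x,y}:E_y\to E_x$ is parallel transport along the shortest geodesic.

**Generators.** A *generator* is a self-adjoint, nonnegative, elliptic differential operator $L$ on $E$, of positive order and with smooth coefficients. It has even order and a compact resolvent $\mathcal R=(1+L)^{-1}$. Its energy is $q(F,G)=\langle LF,G\rangle$, and $q(F)=q(F,F)$. We write $p(\xi,v)$ for its principal symbol, viewed as a positive definite quadratic form in $v\in E_x$. The generator used in [1] is $L=-\Delta$, with $p(\xi,v)=|\xi|^2|v|^2$.

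**Cellular Sheaves.** Consider a simple graph with $n$ nodes in $\mathcal M$. A sheaf assigns the stalk $E_x$ to each node $x$, a finite-dimensional Euclidean space to each edge $e$, and an arbitrary linear restriction map $R_{x,e}$ to each incidence. Sheaf signals have norm $\|u\|^2=\frac1n\sum_x|u(x)|^2$. The coboundary $\delta_n$, energy $q_n$ and Laplacian $L_n$ are defined, for edges $e=(x,y)$, by

$$(\delta_nu)_e=R_{y,e}u(y)-R_{x,e}u(x),\qquad q_n(u)=\sum_e|(\delta_nu)_e|^2=\langle L_nu,u\rangle .$$

Weights and scale factors are absorbed in the restriction maps.

Suppose the graph has no isolated nodes. Any sum or integral of nonnegative quadratic forms, each involving one node or two adjacent nodes, is then a sheaf energy. Indeed, we can collect the terms on each edge and factor the resulting form on $E_x\oplus E_y$. Edge stalks of dimension $2k$ suffice.

**Sampling.** The graph $\mathcal M_n$ has $n$ nodes and joins those at geodesic distance at most $\varepsilon_n$, where $\varepsilon_n\to0$. We assume that $\mathcal M$ splits into cells of measure $1/n$, one per node, such that

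$$\text{each cell lies within distance } r_n \text{ of its node},\qquad r_n/\varepsilon_n\to0. \tag{1}$$

For i.i.d. samples from $\mu$, [9, Theorem 2] gives, almost surely, $r_n=O((\log n)^{3/4}n^{-1/2})$ if $d=2$ and $r_n=O((\log n/n)^{1/d})$ if $d\ge3$. Thus (1) holds for $\varepsilon_n=n^{-\alpha}$ with $0<\alpha<1/d$, which covers the scaling in [1]. Condition (1) implies $n\varepsilon_n^d\to\infty$.

The sampling operator $\Omega_n$ restricts a signal to the nodes. The isometry $I_n$ maps a sheaf signal to $L^2(E)$ by setting $I_nu(z)=P_{z,x}u(x)$ on the cell of $x$. We write $u_n\to F$ when $I_nu_n\to F$ in $L^2(E)$.

## 3. Filters, Networks and Their Discretization

**Definition 1. (Filters and Networks)** A filter is an operator $\hat h(L)$, where $\hat h$ is continuous on $[0,\infty)$ and has a finite limit at infinity. A network $\Psi(L,\cdot)$ is a finite stack of layers

$$F_{l+1}^{i}=\sigma\Big(\sum_j\hat h_l^{i,j}(L)F_l^j\Big),$$

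where $\sigma$ acts pointwise, is Lipschitz, and is radial: $\sigma(v)=\varrho(|v|)v$. Replacing $L$ by $L_n$ gives a sheaf neural network.

This class of filters includes the convolutions $\int_0^\infty\tilde h(t)e^{-tL}dt$ with integrable $\tilde h$, as well as the finite sums $\sum_jh_je^{-jL}$ used in [1].

**Definition 2. (Discretization)** A sequence of sheaves on $\mathcal M_n$ is a *discretization* of $L$ if

$$\mathcal R_n:=I_n(1+L_n)^{-1}I_n^*\longrightarrow\mathcal R\quad\text{in operator norm}.$$

It is *normalized* if $\sup_n\varepsilon_n^2\|L_n\|<\infty$. A sequence of sheaves, on any graphs, is *consistent* with $L$ if $q_n(\Omega_nF)\to q(F)$ for every smooth $F$.

Normalization is the size constraint met by a degree-normalized Laplacian divided by the squared radius, as in [1]. Consistency is a weak requirement. It follows, for example, from the usual pointwise consistency $\|L_n\Omega_nF-\Omega_nLF\|\to0$ on $\mathcal M_n$.

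**Proposition 1.** For any discretization of $L$, the $i$-th eigenvalue of $L_n$ converges to that of $L$ for each $i$. Moreover, $\Psi(L_n,\Omega_nF)\to\Psi(L,F)$ for every network and every continuous input.

*Proof.* See Appendix A.1.

## 4. The Limits of Sheaf Laplacians

**Definition 3. (Sums of Squares)** A first-order functional at $x\in\mathcal M$ is

$$\ell(F)=\langle Y,\nabla F(x)\rangle+\langle\gamma,F(x)\rangle,\qquad Y\in\mathcal T_x\mathcal M\otimes E_x,\quad\gamma\in E_x,$$

with norm $|\ell|^2=|Y|^2+|\gamma|^2$. It is *directional* if $Y=X\otimes\beta$, that is, if

$$\ell(F)=\langle\beta,\nabla_XF(x)\rangle+\langle\gamma,F(x)\rangle .$$

The energy $q$ is a *sum of squares* if there is a finite positive measure $\nu$ on the compact set of unit functionals such that

$$q(F)=\int\ell(F)^2\,d\nu(\ell)\quad\text{for all smooth }F. \tag{2}$$

It is a *directional sum of squares* if $\nu$ can be chosen on the closed subset of directional functionals.

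For example, $\int|DF|^2d\mu$ is a sum of squares for every first-order operator $D$. The energy $\int|\nabla F|^2d\mu$ is a directional one.

**Theorem 1.** Let $L$ be a generator, and let the graphs $\mathcal M_n$ satisfy (1).

**(a)** The following are equivalent:

1. Some sequence of sheaves, on arbitrary finite graphs with nodes in $\mathcal M$, is consistent with $L$.
2. The energy $q$ is a directional sum of squares.
3. $L$ has a discretization that is consistent and normalized.

**(b)** $L$ has a normalized discretization if and only if $q$ is a sum of squares.

**(c)** $L$ always has a discretization, whatever its order.

*Proof.* See Appendices A.3–A.6.

An edge compares two points, so on a sampled smooth field it sees one direction. This explains (a). In (b), a fixed fraction of the nodes deviates from the sampled field by $O(\varepsilon_n)$. The deviation vanishes in the limit, but it lets those nodes add derivatives of different components taken in different directions. In (c), stiff edges turn a vanishing fraction of the nodes into a linear circuit.

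The criteria have a necessary condition that can be checked pointwise.

**Proposition 2.** If $q$ is a sum of squares, then $L$ has order two, and at every point $p(\xi,v)$ is a sum of squares of bilinear forms. In the directional case, $p$ is a sum of terms $\langle X,\xi\rangle^2\langle\beta,v\rangle^2$.

*Proof.* See Appendix A.2.

The class in (b) is therefore smaller than the class in (c), even among second-order operators. Choi [18] exhibited a nonnegative biquadratic form on $\mathbb R^3\times\mathbb R^3$ that is not a sum of squares of bilinear forms. Such sums form a closed cone, so adding a small positive multiple of $|\xi|^2|v|^2$ preserves this property. The result is the symbol of a constant-coefficient generator on the flat 3-torus with no normalized discretization.

## 5. Laplace-Type, Hodge and Lamé Operators

When the symbol is scalar, the obstruction to consistency lies in the lower-order terms.

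**Theorem 2.** Let $L=-\Delta+V$ be a generator, where $V$ is a smooth field of symmetric endomorphisms. The following are equivalent:

1. $L$ has a consistent discretization.
2. For every Euclidean bundle $E'$ with a metric connection $\nabla'$, and every smooth bundle map $U:E'\to E$,
$$\int\big(|\nabla U|^2+\operatorname{tr}(U^TVU)\big)\,d\mu\ge0,\qquad\nabla U:=\nabla\circ U-U\circ\nabla'. \tag{3}$$
3. There is a square-integrable 1-form $S$, with values in the symmetric endomorphisms of $E$, such that in the sense of distributions
$$V+\operatorname{div}S-\sum_iS_i^2\succeq0 . \tag{4}$$

If these conditions hold, then $\dim\ker L\le k$.

*Proof.* See Appendix A.7.

For scalar operators, (4) is the classical link between nonnegativity and positive supersolutions; see [19]. For vector fields it is strictly stronger than $L\ge0$, as we now show.

Let $E=\mathcal{TM}$, and let $\operatorname{curl}F$ be the exterior derivative of the 1-form dual to $F$. For $a,b>0$, define the Lamé-type generator $L_{a,b}$ by

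$$q(F)=\int\big(a(\operatorname{div}F)^2+b|\operatorname{curl}F|^2\big)\,d\mu .$$

By Theorem 1(b), every $L_{a,b}$ has a normalized discretization. The Hodge Laplacian is $L_{1,1}=-\Delta+\operatorname{Ric}$.

**Corollary 1. (Hodge Laplacian)** The Hodge Laplacian has no consistent sequence of sheaves if $b_1(\mathcal M)>d$, or if the total scalar curvature is negative. On a surface with Gaussian curvature $K$, it has a consistent discretization if and only if

$$\int\big(|\nabla\varphi|^2+K\varphi^2\big)\,d\mu\ge0\quad\text{for all }\varphi\in C^\infty(\mathcal M). \tag{5}$$

In particular, none exists if $\chi(\mathcal M)<0$. If $\chi(\mathcal M)=0$, one exists exactly for flat metrics.

**Corollary 2. (Lamé Operators)** If $L_{a,b}$ has a consistent sequence of sheaves, then

$$\frac{d-1}{d+1}\le\frac ab\le3. \tag{6}$$

If $\operatorname{Ric}\ge0$, then (6) is also sufficient for a consistent discretization.

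*Proofs.* See Appendix A.8.

On the round 2-sphere used in the experiments of [1], the exact range is thus $1/3\le a/b\le3$. The upper endpoint is the Cauchy relation for central forces [13].

## 6. Conclusions

We characterized the nonnegative self-adjoint elliptic operators that sheaf Laplacians can discretize in three regimes, when the node stalks are the fibers of the bundle. Normalized sheaf networks reach the Hodge and Lamé-type operators on every closed manifold of dimension at least two. They often cannot do so consistently, and curvature and topology give explicit obstructions.

The positive results concern what sheaves can represent. They use the geometry of $\mathcal M$, allow singular restriction maps, and give consistency of energies rather than pointwise consistency. Convergence rates, and learning these sheaves from data, are not addressed here.

## A. Appendix

### A.1 Proof of Proposition 1

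Eigenvalues converge by the min-max principle applied to $\mathcal R_n$ and $\mathcal R$. Write $\hat h(\lambda)=\hat h(\infty)+g((1+\lambda)^{-1})$, with $g\in C[0,1]$ and $g(0)=0$. Then

$$I_ng((1+L_n)^{-1})I_n^*=g(\mathcal R_n)\to g(\mathcal R)$$

in norm. Hence $u_n\to F$ implies $\hat h(L_n)u_n\to\hat h(L)F$. A radial $\sigma$ commutes with $I_n$, and it is Lipschitz on $L^2$. Since $\Omega_nF\to F$ for continuous $F$, induction over the layers concludes the proof. ∎

### A.2 Proof of Proposition 2

For smooth $\varphi$ and $F$, the Leibniz rule and (2) give

$$q(\cos(\lambda\varphi)F)+q(\sin(\lambda\varphi)F)=q(F)+\lambda^2\int\langle Y,\nabla\varphi\otimes F\rangle^2d\nu .$$

If $L$ has order $m$, the left side equals $\lambda^m\int p(\nabla\varphi,F)\,d\mu+O(\lambda^{m-1})$. Thus $m=2$. Replacing $F$ by $\psi F$ gives, for every smooth function $\psi$,

$$\int\psi^2\langle Y,\nabla\varphi\otimes F\rangle^2d\nu=\int\psi^2p(\nabla\varphi,F)\,d\mu. \tag{7}$$

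In a chart with a local frame, take $\varphi$ linear and $F$ constant. Then (7) shows that local averages of $p$ are integrals of the forms $\langle Y,\xi\otimes v\rangle^2$. The convex cone generated by these forms is closed, both for general $Y$ and for $Y=X\otimes\beta$, because it has a compact base. Shrinking the support of $\psi$ to a point proves the claim. ∎

### A.3 Consistency implies a directional sum of squares

Write $q_n(F)$ for $q_n(\Omega_nF)$. Choosing orthonormal bases of the edge stalks expresses it as a sum of terms $(a-b)^2$, where $a=\langle\beta,F(y)\rangle$ and $b=\langle\beta',F(x)\rangle$.

**Removing long edges.** Fix a small $s>0$ and a smooth partition of unity $\{\zeta_i\}$ with supports of diameter at most $s$. Let $\sum'$ run over the ordered pairs $(i,j)$ with disjoint supports. Set

$$\kappa(x,y)=1-{\sum}'\zeta_i(x)\zeta_j(y).$$

Then $0\le\kappa\le1$, and $\kappa(x,y)=0$ when $\operatorname{dist}(x,y)>2s$. Expanding each term gives

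$$q_n^s(F):=q_n(F)-{\sum}'q_n(\zeta_iF,\zeta_jF)=\sum\big[\kappa(a-b)^2+(1-\kappa)(a^2+b^2)\big].$$

By polarization and the locality of $L$, we have $q_n^s(F)\to q(F)$. Moreover, $q_n^s$ is a sum of squares of functionals

$$\ell'(F)=\langle\beta,F(y)\rangle-\langle\beta',F(x)\rangle,\qquad y=\exp_xX,\quad|X|\le2s,$$

where $X=0$ is allowed.

**Passing to derivatives.** Associate with $\ell'$ the directional functional $\ell$ at $x$ given by $Y=X\otimes P_{x,y}\beta$ and $\gamma=P_{x,y}\beta-\beta'$. Taylor's formula along the geodesic gives

$$|\ell'(F)-\ell(F)|\le\tfrac12|\beta||X|^2\|\nabla^2F\|_\infty\le s|\ell|\,\|\nabla^2F\|_\infty. \tag{8}$$

By compactness, there are finitely many smooth $F_i$ with $\sum_i\ell(F_i)^2\ge|\ell|^2$ for all first-order functionals. For small $s$, (8) then gives $\sum_i\ell'(F_i)^2\ge|\ell|^2/4$.

Let $\nu_{n,s}$ put mass $|\ell|^2$ at $\ell/|\ell|$ for each nonzero $\ell$ obtained in this way. Its total mass is at most $4\sum_iq_n^s(F_i)$, which tends to $4\sum_iq(F_i)$. By (8),

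$$\limsup_n\Big|\int\ell(F)^2d\nu_{n,s}-q(F)\Big|\le C_Fs .$$

Taking weak subsequential limits as $n\to\infty$, and then as $s\to0$, gives (2) with a directional $\nu$. ∎

### A.4 Normalization implies a sum of squares

Functions act on sheaf signals by multiplication. On the stalk of an oriented edge $e=(x,y)$, let $\varphi$ act as the scalar $\varphi(x)$. Then

$$([\delta_n,\varphi]u)_e=(\varphi(y)-\varphi(x))R_{y,e}u(y).$$

We also have

$$\sum_e|R_{y,e}u(y)|^2\le\sum_yq_n(\mathbf 1_yu)\le\|L_n\|\|u\|^2 .$$

Normalization therefore gives, for smooth $\varphi$ and $\psi$,

$$\|[\delta_n,\varphi]\|=O(1),\qquad\|[[\delta_n,\varphi],\psi]\|=O(\varepsilon_n). \tag{9}$$

For smooth $F$, set

$$F_n=(1+L_n)^{-1}I_n^*(1+L)F,\qquad w_n(F)=\delta_nF_n .$$

Since $I_nI_n^*$ tends strongly to the identity, we have $F_n\to F$ and $L_nF_n\to LF$. Hence $\|w_n(F)\|^2\to q(F)$. Also, $\|w_n(F)\|\le\|(1+L)F\|$ for all $n$.

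**A Leibniz rule.** Call a sequence of edge signals *null* if it equals $\delta_nu_n+o(1)$ for some $u_n\to0$. By (9), multiplication by a smooth function preserves null sequences. A null sequence is asymptotically orthogonal to every $w_n(G)$, because

$$\langle w_n(G),\delta_nu_n\rangle=\langle L_nG_n,u_n\rangle\to0.$$

It is therefore asymptotically orthogonal to every $\chi w_n(G)$ with $\chi$ smooth.

Since $(\varphi F)_n-\varphi F_n\to0$, the sequence $w_n(\varphi F)-\delta_n(\varphi F_n)$ is null. It follows that

$$z_n=w_n(\varphi\psi F)-\varphi w_n(\psi F)-\psi w_n(\varphi F)+\varphi\psi w_n(F)$$

differs from $[[\delta_n,\varphi],\psi]F_n$ by a null sequence. By (9), $z_n$ is null. But $z_n$ is itself a sum of terms $\chi w_n(G)$, so $\|z_n\|\to0$. Setting $D_n^F(\varphi)=w_n(\varphi F)-\varphi w_n(F)$, this reads

$$D_n^F(\varphi\psi)=\varphi D_n^F(\psi)+\psi D_n^F(\varphi)+o(1). \tag{10}$$

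**The representation.** Embed $\mathcal M$ smoothly in $\mathbb R^N$, with coordinates $x_i$. For polynomials $f$, (10) gives

$$D_n^F(f)=\sum_i(\partial_if)\,D_n^F(x_i)+o(1). \tag{11}$$

The uniform bound on $w_n$ extends (11) to smooth $f$, by polynomial approximation in $C^m$, where $m$ is the order of $L$.

Choose finitely many smooth sections $e_a$ such that $F=\sum_af^ae_a$, with $f^a=\langle F,e_a\rangle$, for every $F$. Extend each $f^a$ near $\mathcal M$ by nearest-point projection. Then $\partial_if^a(x)$ is a first-order functional of $F$ at $x\in\mathcal M$, and

$$w_n(F)=\sum_af^aw_n(e_a)+\sum_{a,i}(\partial_if^a)\,D_n^{e_a}(x_i)+o(1).$$

The sequences $w_n(e_a)$ and $D_n^{e_a}(x_i)$ are bounded and do not depend on $F$. Each scalar component of the displayed sums is thus a first-order functional of $F$, and the squared norms of these functionals have bounded total. Hence $q(F)=\lim_n\int\ell(F)^2d\nu_n$ for measures $\nu_n$ of bounded mass. A weak subsequential limit gives (2). ∎

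### A.5 The constructions in Theorem 1(a) and 1(b)

We treat the directional case (a) and the general case (b) together. By Proposition 2, $L$ has order two, so its form domain is $H^1$. Fix $\eta\in(0,1)$. Constants $C$ do not depend on $\eta$, while constants $C_\eta$ may.

Let $\mathcal C_x$ be the closed convex cone of quadratic forms in $(F(x),\nabla F(x))$ generated by squares of the permitted functionals. It contains $J=|F|^2+|\nabla F|^2$. Its description is the same in any coordinates and frame.

**Step 1: Smoothing.** We claim that there is a continuous field $Q(x)\in\mathcal C_x$, whose block in the derivatives has trace at most $C$, such that

$$q(F)\le\int Q(F)\,d\mu\le q(F)+\eta\|F\|_{H^1}^2. \tag{12}$$

We average over flows, as in de Rham's regularization [20]. Choose vector fields $X_1,\dots,X_N$ spanning every tangent space. Let $\Phi_t$ be the time-one flow of $\sum_it_iX_i$. Let $F^t(x)$ be $F(\Phi_tx)$, transported back to $x$ along the flow line. For a smooth probability density $\theta_s$ supported in $|t|<s$, put

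$$q^s(F)=\int q(F^t)\theta_s(t)\,dt .$$

This is the energy of a second-order operator whose coefficients tend smoothly to those of $L$ as $s\to0$. Thus $|q^s(F)-q(F)|\le\frac\eta2\|F\|_{H^1}^2$ for small $s$.

If $\ell$ is a functional at $x$, then $F\mapsto\ell(F^t)$ is a functional at $\Phi_tx$, and it is directional whenever $\ell$ is. For small $s$, the map $t\mapsto\Phi_tx$ is a submersion on $|t|<s$. Integrating along its fibers, and then against $\nu$, gives $q^s(F)=\int Q^s(F)\,d\mu$ with $Q^s(x)\in\mathcal C_x$ continuous.

By (7), applied to $q^s$, the trace of the derivative block of $Q^s$ is the trace of the symbol of $q^s$. This is bounded as $s\to0$. The field $Q=Q^s+\frac\eta2J$ proves the claim.

**Step 2: Freezing the coefficients.** Fix a finite atlas with orthonormal frames and bounded distortion, independent of $\eta$. Split $\mathcal M$, up to a null set, into finitely many small disjoint open sets $O$ with null boundaries, each inside a chart. In the coordinates $z$ of $O$, freeze the coefficients of $(Q+\eta J)\,d\mu$ at one point. If the pieces are small enough, we obtain constant-coefficient functionals $\ell_1,\dots,\ell_m$ with

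$$Q\,d\mu\le\sum_{j=1}^m\ell_j^2\,dz\le(Q+2\eta J)\,d\mu\quad\text{on }O. \tag{13}$$

The squares of their derivative coefficients sum to at most $C$.

In case (a), the $\ell_j$ are directional. In case (b), we take $m=k(d+1)$. Since (13) holds with room to spare, in case (b) we may also take the coefficients rational.

**Step 3: Two-point energies.** Let $h=c\varepsilon_n$, with $c>0$ small and independent of $\eta$. Let $O^h$ be the set of points of $O$ at coordinate distance more than $Ch$ from its boundary. Here $C$ is large enough that all shifted points below stay in $O$. We define a form $b_h$ on $L^2(E)$ by summing one term for each $O$ and each $j$.

*Case (a).* Write $\ell_j(F)=\langle\beta,\partial_vF\rangle+\langle\gamma,F\rangle$ with $|v|=1$. The term is

$$\int_{O^h}\Big(\frac{\langle\beta,U(z+hv)-U(z)\rangle}h+\langle\gamma,U(z)\rangle\Big)^2dz. \tag{14}$$

*Case (b).* Write $\ell_j(F)=\sum_{a=1}^k\partial_{v_a}F^a+\langle\gamma,F\rangle$, where $F^a$ are the components of $F$. The vectors $v_a$ are rational, with $|v_a|\le C$. Let $N_0$ be a common denominator for all these vectors, and set $s=h/((m+1)N_0)$. Color the chart by slabs:

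$$Z_j=\{z:\lfloor z_1/s\rfloor\equiv j\bmod(m+1)\},\qquad j=0,\dots,m.$$

Each $Z_j$ is invariant under translation by every $hv_a$. For $j\ge1$ and $z\in Z_j$, let $z'=z-(js,0,\dots,0)\in Z_0$. Define

$$t_a=\frac{U^a(z'+hv_a)-U^a(z)}h\quad(1\le a\le k),$$

$$t_0=\sum_{a=1}^k\frac{U^a(z)-U^a(z')}h+\langle\gamma,U(z')\rangle .$$

The term is

$$(m+1)(k+1)\int_{Z_j\cap O^h}\sum_{a=0}^kt_a^2\,dz. \tag{15}$$

Each $t_a$ involves only two points, while $U(z)$ cancels from their sum:

$$\sum_{a=0}^kt_a=\sum_{a=1}^k\frac{U^a(z'+hv_a)-U^a(z')}h+\langle\gamma,U(z')\rangle. \tag{16}$$

In both cases, set

$$\mathcal E_h(U)=h^{-d-2}\iint_{\operatorname{dist}(x,y)<h}|P_{x,y}U(y)-U(x)|^2\,d\mu(x)\,d\mu(y),$$

$$a_h=b_h+\tau\mathcal E_h,\qquad q_n(u)=a_h(I_nu),$$

where $\tau\in(0,1]$ is chosen in Step 5.

For small $c$, every integrand involves two points at distance at most $\varepsilon_n/2$. By (1), for large $n$ their cells belong to equal or adjacent nodes. Hence $q_n$ is a sheaf energy on $\mathcal M_n$. Moreover,

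$$a_h(U)\le(Ch^{-2}+C_\eta)\|U\|^2, \tag{17}$$

so $\varepsilon_n^2\|L_n\|\le C$ for all $n\ge n(\eta)$.

**Step 4: Compactness and lower bound.** Suppose that $\|U_h\|$ and $a_h(U_h)$ are bounded. The bound on $\mathcal E_h$ gives compactness, as in [21]. Indeed, in a local frame, mollifying at a small multiple of $h$ changes $U_h$ by $O(h)$ in $L^2$ and produces a bounded sequence in $H^1$. By Rellich's theorem, a subsequence converges in $L^2$ to some $F\in H^1$. We claim that along it

$$\liminf a_h(U_h)\ge q(F). \tag{18}$$

In case (a), summation by parts shows that the expression in parentheses in (14) converges to $\ell_j(F)$ in distributions on $O$. The lower limit of (14) is therefore at least $\int_O\ell_j(F)^2dz$.

In case (b), let $g_h$ be (16) on $Z_j\cap O^h$, and zero elsewhere. By Cauchy–Schwarz, (15) is at least $(m+1)\int g_h^2\,dz$. The set $Z_0$ is invariant under translation by $hv_a$, and the indicator of each color tends weakly to $1/(m+1)$. Summation by parts and the strong convergence of $U_h$ give, for $\varphi\in C_c^\infty(O)$,

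$$(m+1)\int\varphi g_h\,dz\to\int\varphi\,\ell_j(F)\,dz,\qquad(m+1)\int_{Z_j}\varphi^2dz\to\int\varphi^2dz .$$

On $Z_j$ we have $g_h^2\ge2\varphi g_h-\varphi^2$. Taking the limit, and then the supremum over $\varphi$, shows that the lower limit of (15) is at least $\int_O\ell_j(F)^2dz$.

Summing and applying (12) and (13), which extend to $H^1$ by density, proves (18).

**Step 5: Upper bound.** Let $F$ be smooth. In case (a), set $U_h=F$. In case (b), set $U_h=F+h\chi$, where on $Z_j\cap O^h$ with $j\ge1$

$$\chi^a=\partial_{v_a}F^a-\frac{js}h\partial_1F^a-\frac{\ell_j(F)}{k+1},$$

and $\chi=0$ elsewhere. Taylor's formula gives $t_a=\ell_j(F)/(k+1)+O(h)$ for $a\ge1$. By (16), the same holds for $t_0$.

Thus, in both cases, each term of $b_h(U_h)$ tends to $\int_O\ell_j(F)^2dz$. Also $\limsup\mathcal E_h(U_h)\le C_\eta\|F\|_{H^1}^2$. Choose $\tau\le\eta/C_\eta$. Then

$$\limsup a_h(U_h)\le q(F)+4\eta\|F\|_{H^1}^2. \tag{19}$$

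We may replace $U_h$ by $I_n\Omega_nU_h$. The difference is $O(r_n)$, except within distance $O(r_n)$ of the slab interfaces and within distance $O(h)$ of the boundaries of the pieces. This exceptional set has measure $o(1)$, and on it the difference is $O(h)$. The $L^2$ difference is therefore $o(h)$. By (17), it changes $a_h^{1/2}$ by $o(1)$.

In case (a), these estimates are uniform for $\|F\|_{C^2}\le1$. Together with the lower bounds in (12) and (13), they give

$$\limsup_n\ \sup_{\|F\|_{C^2}\le1}|q_n(\Omega_nF)-q(F)|\le C\eta. \tag{20}$$

**Step 6: Resolvents.** We have

$$\langle\mathcal R_nG,G\rangle=\max_{U\in\operatorname{ran}I_n}\big\{2\langle G,U\rangle-\|U\|^2-a_h(U)\big\}.$$

Take unit vectors $G_n$, and pass to a subsequence along which $G_n\rightharpoonup G$. The maximizers have bounded norm and energy, so Step 4 gives

$$\limsup\langle\mathcal R_nG_n,G_n\rangle\le\langle\mathcal RG,G\rangle .$$

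Applying Step 5 to smooth $H^1$ approximations of $\mathcal RG$, and then Gårding's inequality, gives

$$\liminf\langle\mathcal R_nG_n,G_n\rangle\ge\langle\mathcal RG,G\rangle-4\eta\|\mathcal RG\|_{H^1}^2\ge\langle\mathcal RG,G\rangle-C\eta .$$

Since $\mathcal R$ is compact, $\langle\mathcal RG_n,G_n\rangle\to\langle\mathcal RG,G\rangle$. The vectors $G_n$ were arbitrary, so $\limsup\|\mathcal R_n-\mathcal R\|\le C\eta$.

Finally, let $\eta=\eta_n\to0$ slowly enough. The resulting sheaves form a normalized discretization, because the constant in $\varepsilon_n^2\|L_n\|\le C$ does not depend on $\eta$. In case (a) they are consistent, by (20). Together with A.3 and A.4, this proves parts (a) and (b). ∎

### A.6 Proof of Theorem 1(c)

Fix $\eta>0$. By Vitali's covering theorem, choose finitely many disjoint small closed geodesic balls $D_1,\dots,D_N$ covering nearly all of $\mathcal M$. Equip them with orthonormal frames from a fixed atlas. For $c=(c_i)\in(\mathbb R^k)^N$, let $F_c$ have components $c_i$ on $D_i$ and vanish elsewhere.

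Let $\Pi$ be the orthogonal projection onto these signals. As the balls shrink and exhaust the measure, $\Pi$ tends strongly to the identity. Since $\mathcal R$ is compact, we can arrange $\|\mathcal R-\Pi\mathcal R\Pi\|\le\eta$. On the range of $\Pi$, the operator $\Pi\mathcal R\Pi$ is positive definite and at most $1$. It is therefore the resolvent of a nonnegative form

$$\sum_{j}\Big(\sum_i\langle b_{j,i},c_i\rangle\Big)^2. \tag{21}$$

For each of the finitely many $j$, fix a piecewise geodesic curve through all the centers. Mark points along it at spacing at most $\varepsilon_n/4$, with a designated mark at each center. This can be done with $O(1/\varepsilon_n)$ marks in total and $O(1)$ marks in any ball of radius $\varepsilon_n$.

By (1), the number of nodes in a ball of radius $\varepsilon_n/16$ tends uniformly to infinity. We can therefore choose distinct *hidden* nodes, one within $\varepsilon_n/16$ of each mark, so that every such ball still contains a *visible*, that is, non-hidden node. The visible nodes of $D_i$ induce a connected graph, as one sees by following radial geodesics to the center.

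Choose an orthonormal basis at each hidden node, and impose the following linear constraints.

- Visible nodes outside the balls carry zero.
- Adjacent visible nodes in $D_i$ have the same components. Call them $c_i$.
- The $t$-th hidden node of curve $j$ has components $(\alpha_t,\beta_t,0,\dots,0)$, with $\alpha_1=0$ and $\alpha_{t+1}=\alpha_t+\beta_t$. This uses $k\ge2$.
- At the designated mark of $D_i$, we have $\beta_t=\langle b_{j,i},c_i\rangle$, read from an adjacent visible node. At all other marks, $\beta_t=0$.

Each constraint involves one node or two adjacent nodes. Let the sheaf energy be $\Lambda$ times the sum of the squared residuals, plus $(\alpha_T+\beta_T)^2$ at the last node $T$ of each curve.

For each $c$, the constraints have exactly one solution $u_c$, and its energy is (21). There are $O(1/\varepsilon_n)=o(n)$ hidden nodes, and their values are $O(|c|)$. Hence $\|I_nu_c-F_c\|=o(1)|c|$.

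For fixed $n$ and $\Lambda\to\infty$, the resolvent tends to that of (21) on the space $\{u_c\}$, extended by zero. As $n\to\infty$, this finite-rank operator tends in norm to $\Pi\mathcal R\Pi$. Choosing $\Lambda=\Lambda_n$ large enough, and then letting $\eta\to0$ slowly, proves the claim. ∎

### A.7 Proof of Theorem 2

**1 implies 2.** By Theorem 1, (2) holds with a directional $\nu$. Expand it as

$$q(F)=\int A(\nabla F,\nabla F)+2\langle B,\nabla F\otimes F\rangle+\langle W,F\otimes F\rangle,$$

where $A,B,W$ are tensor-valued measures on $\mathcal M$. Directionality makes $A$ symmetric separately in its two tangent indices and in its two fiber indices. It is thus determined by its values on tensors $\xi\otimes v$, and (7) gives $A(\nabla F,\nabla F)=|\nabla F|^2\mu$. By polarization,

$$\int\langle B,\nabla F\otimes G+\nabla G\otimes F\rangle+\langle W-V\mu,F\otimes G\rangle=0$$

for all smooth $F$ and $G$. Comparing the pairs $(\varphi F,G)$ and $(F,\varphi G)$ shows that $B$ is symmetric in its fiber indices. Consequently,

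$$\int\langle B,\nabla\rho\rangle+\langle W-V\mu,\rho\rangle=0 \tag{22}$$

for $\rho=F\otimes F$. By linearity, (22) holds for every smooth symmetric $\rho$.

Given $U:E'\to E$, put $\rho=UU^T$. Since $\nabla'$ is metric, $\nabla\rho=(\nabla U)U^T+U(\nabla U)^T$. For $f\in E'_x$, evaluate a functional $\ell$ at $x$ on the value $Uf$ and the derivative $(\nabla U)f$. Square the result, sum over an orthonormal basis of $E'_x$, and integrate against $\nu$. This gives

$$0\le\int|\nabla U|^2d\mu+\int\langle B,\nabla\rho\rangle+\langle W,\rho\rangle .$$

By (22), this is (3).

**2 implies 3.** Let $\mathcal D$ be the set of symmetric-endomorphism-valued distributions $W$ such that $W\succeq\sum_iS_i^2-\operatorname{div}S$ for some $S\in L^2$. It is convex, because squaring is operator convex.

It is also weakly closed. Testing against the identity gives $\|S\|^2\le\langle W,\mathrm{Id}\rangle$. Along a convergent net, the forms $S$ are therefore eventually bounded and have a weak cluster point. The inequality passes to the limit, since $\int\operatorname{tr}(\rho\sum_iS_i^2)\,d\mu$ is weakly lower semicontinuous for $\rho\succeq0$.

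Suppose that $V\notin\mathcal D$. By Hahn–Banach, there is a smooth symmetric $\rho$ with $\langle V,\rho\rangle<\inf_{W\in\mathcal D}\langle W,\rho\rangle$. Adding a nonnegative field preserves $\mathcal D$, so $\rho\succeq0$. In particular,

$$\int\operatorname{tr}(\rho V)\,d\mu<\inf_{S\text{ smooth}}\int\sum_i\operatorname{tr}\big(\rho S_i^2+S_i\nabla_i\rho\big)\,d\mu. \tag{23}$$

Adding a small multiple of the identity to $\rho$ does not decrease the right side and changes the left side only slightly. We may therefore assume $\rho\succ0$.

Let $S_i$ be the unique symmetric solution of $\nabla_i\rho=-(S_i\rho+\rho S_i)$. It is smooth, and (23) gives

$$\int\operatorname{tr}\Big(\rho V+\rho\sum_iS_i^2\Big)\,d\mu<0. \tag{24}$$

We now use Uhlmann's connection [22]. Put $U=\rho^{1/2}$ and $\omega_i=U^{-1}(\nabla_iU+S_iU)$, with derivatives taken in the original connection. Then

$$U(\omega_i+\omega_i^T)U=\nabla_i\rho+S_i\rho+\rho S_i=0 .$$

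So $\nabla'=\nabla+\omega$ is a metric connection on $E'=E$. The coupled derivative of $U$ is $\nabla_iU-U\omega_i=-S_iU$. Hence (24) contradicts (3).

**3 implies 1.** The nonnegative distribution in (4) is a finite matrix-valued measure $H$. Integration by parts gives

$$q(F)=\int\sum_i|\nabla_iF+S_iF|^2d\mu+\int\langle H,F\otimes F\rangle .$$

In measurable orthonormal frames this is a directional sum of squares, with finite mass because $S\in L^2$. Theorem 1(a) applies.

**The kernel.** Suppose that $F_1,\dots,F_b\in\ker L$ are independent, with $b>k$. Let $U=(F_1,\dots,F_b)$, defined on the trivial bundle $\mathbb R^b$. For the trivial connection, (3) is an equality. Its first variation with respect to the connection must vanish, so each $U^T\nabla_iU$ is symmetric.

On the open set where $U$ has maximal rank, $\ker U$ is a nonzero smooth subbundle. For a local section $c$ of it, we have $(\nabla_iU)c=-U\partial_ic$. Therefore

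$$U^TU\partial_ic=-U^T(\nabla_iU)c=-(\nabla_iU)^TUc=0 .$$

Thus $\partial_ic\in\ker U$, and $\ker U$ is locally constant. A nontrivial constant combination of the $F_j$ then vanishes on an open set. This contradicts the unique continuation theorem [23], by which a solution of $(-\Delta+V)F=0$ that vanishes on an open subset of a connected manifold vanishes identically. ∎

### A.8 Proofs of the corollaries

**Corollary 1.** The kernel of the Hodge Laplacian has dimension $b_1(\mathcal M)$, so consistency implies $b_1(\mathcal M)\le d$. In (3), take $E'=\mathcal{TM}$ with the Levi-Civita connection and $U=\varphi\,\mathrm{Id}$. This gives

$$\int\big(d\,|\nabla\varphi|^2+\operatorname{scal}\,\varphi^2\big)\,d\mu\ge0 .$$

Taking $\varphi=1$ excludes negative total scalar curvature. For $d=2$, the inequality is (5).

Conversely, on a surface $V=K\,\mathrm{Id}$. Kato's inequality $|\nabla U|\ge|\nabla|U||$ shows that (5), applied to $|U|\in H^1$, implies (3).

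By Gauss–Bonnet, (5) fails when $\chi(\mathcal M)<0$. If $\chi(\mathcal M)=0$ and (5) holds, then $\varphi=1$ is a minimizer, and its Euler–Lagrange equation is $K=0$. Flat metrics clearly satisfy (5). ∎

**Corollary 2.** The symbol is

$$p(\xi,v)=b|\xi|^2|v|^2+(a-b)\langle\xi,v\rangle^2 .$$

By Theorem 1(a) and Proposition 2, consistency implies $p=\sum_j\langle X_j,\xi\rangle^2\langle\beta_j,v\rangle^2$. Contracting the coefficient tensor in the two possible ways gives

$$\sum_j|X_j|^2|\beta_j|^2=d\big(a+(d-1)b\big),\qquad\sum_j\langle X_j,\beta_j\rangle^2=d\Big(b+\frac{(a-b)(d+1)}2\Big).$$

The second sum lies between zero and the first. These two inequalities are exactly (6).

For the converse, write $Z=\nabla F$, and let $\mathbb E_X$ denote the average over unit tangent vectors. Pointwise,

$$d(d+2)\,\mathbb E_X\langle X,ZX\rangle^2=|Z|^2+\operatorname{tr}(Z^2)+(\operatorname{tr}Z)^2,$$

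$$d\,\mathbb E_X|ZX|^2=|Z|^2,\qquad|\operatorname{curl}F|^2=|Z|^2-\operatorname{tr}(Z^2).$$

Integration by parts gives $\int\operatorname{tr}(Z^2)\,d\mu=\int\big((\operatorname{div}F)^2-\operatorname{Ric}(F,F)\big)\,d\mu$. Combining these identities,

$$\langle L_{3,1}F,F\rangle=\int\Big(d(d+2)\,\mathbb E_X\langle X,\nabla_XF\rangle^2+2\operatorname{Ric}(F,F)\Big)\,d\mu,$$

$$\langle L_{d-1,d+1}F,F\rangle=\int\Big(d(d+2)\,\mathbb E_X\big|\nabla_XF-\langle X,\nabla_XF\rangle X\big|^2+d\operatorname{Ric}(F,F)\Big)\,d\mu .$$

When $\operatorname{Ric}\ge0$, both are directional sums of squares. Every $L_{a,b}$ satisfying (6) is a nonnegative combination of these two operators, so Theorem 1(a) concludes the proof. ∎
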